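# On Removing Randomness from MDP Succinct Policies

Claude

*Autonomous unpublished manuscript*

## Abstract

A succinct policy of a Markov Decision Process (MDP) is a circuit that computes an action from a state. This paper asks whether such a circuit can be made much smaller by letting it toss coins. The optimality of deterministic policies does not settle the question, because optimal policies may be large. Fixing the coins does not settle it either, because a state may be visited many times. The answer is shown to be negative, unconditionally, for bounded-action MDPs that terminate in polynomial expected time. Namely, every randomized stationary policy is, up to an error $2^{-b}$, a mixture of deterministic stationary policies whose size is polynomial in $b$ and in the size of the instance. These policies compute their actions from a random spanning tree of the state space, without ever building it. No reward is lost if the reachable states are at polynomial distance from the initial one. If $q$ rewards are to be approximated together, coins are needed in at most $q$ states. Three natural strengthenings of the main theorem are proved equivalent to $\mathrm{PSPACE}\subseteq\mathrm{P/poly}$ or to $\mathrm{PP}\subseteq\mathrm{P/poly}$.

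## 1. Introduction

Markov Decision Processes (MDPs) model planning with actions of uncertain outcome (Puterman, 1994). When states are assignments to Boolean variables, neither the MDP nor its policies can be written as tables, and circuits are used instead. Liberatore (2004) has shown that optimal policies then need circuits of super-polynomial size, unless the polynomial hierarchy collapses. He therefore proposed to look for the best policy within a given size bound.

The policies he considers are deterministic. Without a size bound this is harmless: in a discounted MDP, for example, some deterministic stationary policy is optimal. With a size bound the justification disappears, since that policy is exactly the one that cannot be stored. Can a small policy that tosses coins be better than all small deterministic ones?

If the policy is given the time or the history, the answer is easy. The coins for all steps are tossed in advance, and the best outcome is wired into the circuit. This argument fails for stationary policies. Consider a corridor of $K$ doors, each with two buttons. The right button opens the door. The wrong one ends the process with a small probability $\delta$, and otherwise changes nothing. Pressing at random passes the corridor with probability $(1+\delta)^{-K}$, which is close to one for $\delta\ll 1/K$. Tossing one coin per door in advance passes it with probability $2^{-K}$, because a wrong choice is then repeated forever. In a succinct MDP there can be exponentially many such corridors, so the right buttons cannot simply be listed.

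A second approach is to estimate by simulation how good each action is, and to execute the best one (Bertsekas & Castañon, 1999). The samples can be fixed by the argument of Adleman (1978). However, a loss of at most $\varepsilon$ then requires size polynomial in $\rho/\varepsilon$, where $\rho$ is the largest reward. Rewards of succinct MDPs are written in binary, so this size is exponential even for $\varepsilon=1$. The same happens when a goal, or a failure, is rare.

The main result of this paper (Sections 4 and 5) is that size polynomial in $\log(\rho/\varepsilon)$ suffices. The deterministic policy does not compare actions, and does not even look at the rewards. In a state $s$, it simulates the randomized policy from $s$ until termination, and executes *the action taken at the last visit to $s$*. The coins of the simulation are a hash of the simulated state and of the number of times it has been visited. The reason this works is that the simulations started from different states all compute parts of one random spanning tree, whose distribution compensates exactly for the repetition of choices.

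Section 6 deals with several rewards, a case in which randomization is really needed, and confines it to as few states as the classical theory does. Section 7 shows that the hypotheses of the main result cannot simply be dropped. Earlier work is discussed in Section 8.

## 2. Markov Decision Processes

The model is that of Liberatore (2004). A *succinct MDP* $\mathcal M=\langle\mathcal V,s_0,\mathcal A,t,r\rangle$ has as states the assignments to a set $\mathcal V$ of $n$ Boolean variables. The initial state is $s_0$, and $\mathcal A$ is an explicit list of actions. The circuit $t$ outputs, as a binary fraction, the probability $t(s,s',a)$ that $a$ leads from $s$ to $s'$. The circuit $r$ outputs the reward of a state, an integer in binary. The size of the MDP is $\|\mathcal M\|$, so that $\rho=\max|r|\le 2^{\|\mathcal M\|}$.

A *bounded-action MDP* also includes circuits listing the possible results of each action in each state. Such an MDP has a *simulator*: a circuit of size polynomial in $\|\mathcal M\|$ that, from $s$, $a$, and at most $\|\mathcal M\|$ fair coins, outputs $s'$ with probability exactly $t(s,s',a)$. The simulator compares a random binary fraction with the partial sums of the listed probabilities.

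**Definition 1** *A randomized succinct policy is a circuit $P$ that computes an action from a state and $c$ fair coins, tossed anew at each step. The probability that it outputs $a$ in $s$ is denoted by $P(a|s)$. The policy is deterministic if $c=0$.*

These policies are stationary. For them, a horizon that is fixed but invisible makes coins useful for reasons unrelated to size. Suppose that one action reaches the goal with probability $1/2$ and otherwise does nothing, while another reaches it with probability $3/4$ and otherwise fails for good. In two steps, both deterministic policies succeed with probability $3/4$, while a fair coin succeeds with probability $25/32$. The question is therefore posed for MDPs that stop by themselves. Fixed horizons are considered again in Corollary 2.

**Definition 2** *An MDP has soft horizon $T$ if it has an absorbing state $\bot$ of reward zero that is reached within $T$ steps with probability at least $1/2$, from every state and under every policy.*

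A discounted MDP with factor $\gamma\le 1-1/T$ is of this kind, once discounting is read as a move to $\bot$ with probability $1-\gamma$. So is an MDP with a finite horizon whose states include a step counter. The set of states other than $\bot$ is denoted by $\mathcal S$, and $s_0\in\mathcal S$.

**Definition 3** *The occupancy $\mu_P(s,a)$ is the expected number of times the policy $P$ executes $a$ in $s\in\mathcal S$, starting from $s_0$. The reward of $P$ is $R(P)=\sum_s\mu_P(s)r(s)$, where $\mu_P(s)=\sum_a\mu_P(s,a)$.*

A run survives $jT$ steps with probability at most $2^{-j}$. As a result, if $\mu^L$ counts only the first $L=jT$ steps, every policy satisfies

$$\|\mu\|_1\le 2T,\qquad \|\mu-\mu^L\|_1\le 2T\,2^{-j}.\tag{1}$$

Let $E(s)$ be the expected total reward of $P$ from $s$. The *advantage* of an action is

$$g(s,a)=r(s)+\sum_{s'}t(s,s',a)E(s')-E(s).$$

It satisfies $\sum_aP(a|s)g(s,a)=0$. Summing it along a run of another policy $Q$, the terms in $E$ telescope. This gives a well-known identity (see Kakade & Langford, 2002), valid for any initial state:

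$$R(Q)-R(P)=\sum_{s,a}\mu_Q(s,a)\,g(s,a).\tag{2}$$

## 3. Trees, Independence, and Circuits

Three published results are used in the constructions. The first two concern a Markov chain on $\mathcal S\cup\{\bot\}$ that reaches $\bot$ with probability one from every state. Let $p(s,s')$ be its transition probabilities, and $W$ their matrix restricted to $\mathcal S$. A *tree* is a map $\tau:\mathcal S\to\mathcal S\cup\{\bot\}$ without cycles, where a fixed point counts as a cycle. Its weight is $\prod_sp(s,\tau(s))$.

**Proposition 1 (Tutte, 1948)** *The total weight of the trees is $\det(I-W)$.*

Give each $s\in\mathcal S$ an infinite stack of independent cards, each showing a successor drawn from $p(s,\cdot)$. If some top cards form a cycle, *popping* the cycle means removing these cards.

**Proposition 2 (Wilson, 1996; Propp & Wilson, 1998)** *With probability one, all maximal sequences of pops are finite and remove the same cards. The top cards that remain form a tree, and each tree is obtained with probability proportional to its weight.*

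A random table is *$\kappa$-wise independent* if any $\kappa$ of its entries are uniform and independent. A procedure that reads at most $\kappa$ entries, even adaptively, has the same output distribution as on a uniform table. Indeed, each of its computation paths fixes at most $\kappa$ entries. If indices and entries have at most $e$ bits, such a table is given by a random polynomial of degree less than $\kappa$ over the field with $2^e$ elements. For every value of the coefficients, it is computed by a circuit of size $O(\kappa e^2)$.

**Proposition 3 (Bazzi, 2009)** *There is a constant $C$ such that, for every DNF formula with at most $N\ge 2$ terms and every $\kappa\ge C\log^2N$, the probabilities that the formula is satisfied by uniform bits and by $\kappa$-wise independent bits differ by at most $1/10$.*

Logarithms are in base two. P/poly is the class of languages with circuits of polynomial size.

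## 4. Splitting a Policy Locally

In this section, size is disregarded. Fix an MDP with a soft horizon and a randomized stationary policy $P$. Let $W_P$ be its transition matrix on $\mathcal S$, and let $D(P)=\det(I-W_P)$. This number is positive by Proposition 1. A deterministic stationary policy $\sigma:\mathcal S\to\mathcal A$ is given the weight

$$w_P(\sigma)=\frac{D(\sigma)}{D(P)}\prod_{s\in\mathcal S}P(\sigma(s)|s).$$

The product alone corresponds to tossing the coins of each state in advance. The determinant penalizes the policies that loop. The following lemma rests on the multilinearity used by Attia and Oliu-Barton (2019) for stochastic games, and is not claimed to be new.

**Lemma 1** *The weights $w_P$ form a probability distribution, and $\sum_\sigma w_P(\sigma)\mu_\sigma=\mu_P$.*

*Proof.* Row $u$ of $I-W_P$ is the average, with weights $P(a|u)$, of the rows corresponding to the single actions. A determinant is linear in each row, hence $D(P)=\sum_\sigma D(\sigma)\prod_uP(\sigma(u)|u)$. This proves the first claim.

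The number $\mu_P(s)$ is the entry $(s_0,s)$ of $(I-W_P)^{-1}$. It equals $C_P(s)/D(P)$, where $C_P(s)$ is the cofactor obtained by deleting row $s$ and column $s_0$. This cofactor does not depend on the action in $s$, and is linear in every other row. Therefore,

$$\sum_\sigma w_P(\sigma)\mu_\sigma(s,a)=\frac1{D(P)}\sum_{\sigma:\,\sigma(s)=a}C_\sigma(s)\prod_uP(\sigma(u)|u)=\frac{P(a|s)\,C_P(s)}{D(P)}=\mu_P(s,a).\qquad\square$$

The lemma says nothing about circuits. Its weights are determinants of exponential order, and they correlate the actions of different states. What is shown next is that one action of a policy drawn from $w_P$ can be computed without computing the others.

Give each $u\in\mathcal S$ a stack of independent cards, where a card shows the pair $(a,u')$ with probability $P(a|u)\,t(u,u',a)$. Let $\omega$ be the collection of all stacks. The *walk from $s$* starts in $s$. At its $i$-th visit to a state $u$, it uses the $i$-th card of $u$ and moves to the state shown there. It stops at $\bot$. Walks from different states share the same $\omega$, but each counts its own visits, starting from the top of every stack.

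A walk never uses a card twice. It is therefore distributed as a run of $P$, and stops with probability one.

**Definition 4** *The last-visit policy $\sigma_\omega$ maps each state $s$ to the action on the last card of $s$ used by the walk from $s$.*

**Lemma 2** *The last-visit policy has distribution $w_P$.*

*Proof.* Apply Proposition 2 to the successors shown on the cards, and call *final* the top cards that remain. We first show that the card defining $\sigma_\omega(s)$ is the final card of $s$.

Follow the walk from $s$, popping each cycle as soon as the walk closes it. The following invariant holds: the cards that have been used but not popped are top cards, and form a simple path from $s$ to the current state. Indeed, under this invariant all used cards of the current state have been popped, so the next card the walk uses is on top. This card either extends the path or closes a cycle of top cards, whose removal shortens the path.

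When the walk stops, the path leads from $s$ to $\bot$, and its first card is the last one used in $s$. The cards of this path can never belong to a cycle of top cards. They therefore remain when the sequence of pops is extended to a maximal one. Since the final cards do not depend on the sequence, the *same* final cards define $\sigma_\omega(s)$ for all $s$.

Popping depends on successors only. Given all successors, the actions on the cards are independent, and a card of $u$ showing $u'$ shows $a$ with probability proportional to $P(a|u)t(u,u',a)$. By Propositions 1 and 2, the final cards thus show the actions $\sigma$ and the tree $\tau$ with probability

$$\frac1{D(P)}\prod_uP(\sigma(u)|u)\;t(u,\tau(u),\sigma(u)).$$

Summing over $\tau$, and applying Proposition 1 to the chain of $\sigma$, gives $w_P(\sigma)$. □

In the corridor of the Introduction, the last attempt at a door is the successful one with probability $1/(1+\delta)$. The last-visit policy thus passes the corridor with probability $(1+\delta)^{-K}$, as the lemmas predict.

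## 5. Polynomially Sized Deterministic Policies

Two things keep the last-visit policy from being succinct: walks can be long, and the stacks cannot be stored. Let $\mathcal M$ be a bounded-action MDP and $P$ a randomized succinct policy. A card is generated from $d$ coins, those of $P$ and those of the simulator. The first $L$ cards of all stacks are thus described by a table with entries of $d$ bits, indexed by the pairs $(u,i)$ with $i\le L$. This table is also denoted by $\omega$.

Let $\sigma^L_\omega(s)$ be the last action used in $s$ during the first $L$ steps of the walk from $s$. A circuit for this policy repeats the following $L$ times: count the visits to the current state, read the table, run $P$, and run the simulator. For a $\kappa$-wise independent table as in Section 3, it consists of $L$ copies of $P$ and of the simulator, plus $O(L\kappa e^2+L^2e)$ gates, where $e=\max(d,n+\lceil\log L\rceil)$.

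**Theorem 1** *There is a randomized polynomial-time algorithm that, given a bounded-action MDP with soft horizon $T$, a randomized succinct policy $P$, and the numbers $T$ and $b$ in unary, outputs a deterministic succinct policy $\sigma$ such that*

$$\bigl\|\,\mathbb E[\mu_\sigma]-\mu_P\bigr\|_1\le 2^{-b}.$$

*The algorithm reads neither the reward function nor the initial state. Every possible output satisfies $P(\sigma(s)|s)>0$ for all $s\in\mathcal S$.*

*Proof.* Let $j=n+b+\lceil\log T\rceil+3$ and $L=jT$. The algorithm draws an $L^2$-wise independent table $\omega'$ and outputs the circuit for $\sigma^L_{\omega'}$. Only the error bound requires a proof.

Let $\omega$ be a collection of fully independent stacks. The policies $\sigma_\omega$ and $\sigma_\omega^L$ coincide unless the walk from some state survives $L$ steps. This event has probability at most $2^{n-j}$. By Lemmas 1 and 2 and by (1),

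$$\bigl\|\,\mathbb E[\mu_{\sigma^L_\omega}]-\mu_P\bigr\|_1\le 4T\,2^{n-j}.$$

Consider now the first $L$ steps of an actual run of $\sigma^L_\omega$. Its transitions use randomness that is independent of the table. Once this randomness is fixed, the run is determined by reading at most $L$ entries for each step, and so at most $L^2$ in total. As a result,

$$\mathbb E[\mu^L_{\sigma^L_\omega}]=\mathbb E[\mu^L_{\sigma^L_{\omega'}}].$$

By (1), replacing $\mu^L$ with $\mu$ changes each side by at most $2T2^{-j}$. The total error is at most $4T2^{n-j}+4T2^{-j}\le 2^{-b}$. □

Apply the theorem with $b+\|\mathcal M\|$ in place of $b$, and choose an output whose reward is at least the average. This answers the question of the Introduction.

**Corollary 1** *For every bounded-action MDP $\mathcal M$ with soft horizon $T$, every randomized succinct policy $P$, and every $b$, there is a deterministic succinct policy $\sigma$ of size polynomial in $\|\mathcal M\|+\|P\|+T+b$ such that $R(\sigma)\ge R(P)-2^{-b}$.*

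The remaining loss cannot be removed by rounding, since the reward of a policy that loops may have exponentially many digits. It can nevertheless be removed under a mild condition. The *depth* of $P$ is the least $\Delta$ such that every state that $P$ reaches with positive probability is reached with positive probability within $\Delta$ steps.

**Theorem 2** *For every bounded-action MDP $\mathcal M$ with soft horizon $T$ and every randomized succinct policy $P$ of depth $\Delta$, there is a deterministic succinct policy $\sigma$ of size polynomial in $\|\mathcal M\|+\|P\|+T+\Delta$ such that $R(\sigma)\ge R(P)$.*

*Proof.* Let $U$ be the set of pairs with $\mu_P(s,a)>0$, and let $G$ be the maximum of $|g|$ on $U$, where $g$ is the advantage with respect to $P$. If a policy only uses actions that $P$ may use in the same state, its occupancy is supported on $U$. If $G=0$, setting all coins of $P$ to zero therefore gives the required policy, by (2).

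Assume $G>0$. Positive values of $P(a|s)$ are at least $2^{-c}$, and $\sum_aP(a|s)g(s,a)=0$. Hence, even if the maximum of $|g|$ is attained by a negative value, some $(s^*,a^*)\in U$ has $g(s^*,a^*)\ge 2^{-c}G$.

Let $P'$ execute $a^*$ in $s^*$ and follow $P$ elsewhere. The two policies agree until $s^*$ is reached, and every possible step has probability at least $2^{-d}$. Thus $\mu_{P'}(s^*)\ge 2^{-d\Delta}$, and

$$\sum_{s,a}\mu_{P'}(s,a)g(s,a)=\mu_{P'}(s^*)\,g(s^*,a^*)\ge 2^{-d\Delta-c}G.$$

Apply Theorem 1 to $P'$ with $b=d\Delta+c$. All occupancies involved are supported on $U$. By (2),

$$\mathbb E[R(\sigma)]-R(P)\ge 2^{-d\Delta-c}G-2^{-b}G=0.$$

Some output $\sigma$ therefore has $R(\sigma)\ge R(P)$. □

The number $G$ may be doubly exponentially small. It cancels out because Theorem 1 approximates the occupancy, and not just the reward.

Let us return to fixed horizons, with no assumption on termination. Let $R_T$ denote the expected sum of the rewards up to time $T$. The example of Section 2 shows that $R_T$ cannot be preserved. With more time, however, it is almost recovered, even when it is exponentially small.

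**Corollary 2** *Let $\mathcal M$ be any bounded-action MDP with nonnegative rewards, $P$ a randomized succinct policy, and $T,k\ge1$. There are a deterministic succinct policy $\sigma$ and a horizon $T'$, with $\|\sigma\|$ and $T'$ polynomial in $\|\mathcal M\|+\|P\|+T+k$, such that $R_{T'}(\sigma)\ge(1-1/k)R_T(P)$.*

*Proof.* Assume $R_T(P)>0$. Since rewards are integers, $R_T(P)\ge 2^{-dT}$. Let $T_1$ be the least power of two that is at least $3kT$. Add a state $\bot$, entered with probability $1/T_1$ at each step. The new MDP has soft horizon $T_1$, and the reward of $P$ in it is at least $(1-\frac1{3k})R_T(P)$.

Corollary 1 gives a policy $\sigma$ that loses at most $2^{-dT}/(3k)$ more. By (1), cutting its runs after a suitable polynomial number $T'$ of steps loses at most the same amount again. Finally, removing the moves to $\bot$ cannot decrease a sum of nonnegative rewards. □

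## 6. Bounding the Number of Randomized States

A constrained MDP has several reward functions $r_1,\dots,r_q$, and a policy is judged by all the resulting values $R_1,\dots,R_q$. In this section they are arbitrary functions from $\mathcal S$ to $[-1,1]$. Deterministic policies are no longer sufficient, and the classical theory offers two replacements: an initial lottery among $q+1$ deterministic policies, or one stationary policy that randomizes in at most $q$ states (Ross, 1989; Altman, 1999).

The first carries over to succinct policies at once. By Theorem 1 and Carathéodory's theorem, a lottery among $q+1$ outputs of the algorithm matches all values of $P$ within $2^{-b}$.

The second requires more work, because a single policy has to be close to the average. For a deterministic $\sigma$ and a set of states $H$, let $\sigma[H]$ be the policy that follows $P$ on $H$ and $\sigma$ elsewhere.

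**Lemma 3** *Let $0<\varepsilon\le1$, $\eta=\varepsilon^2/(128qT^3)$, and $h=\lceil 8T/\eta\rceil$. With probability at least $1/2$, a policy $\sigma$ drawn from $w_P$ admits a set $H$ of at most $h$ states such that $|R_i(\sigma[H])-R_i(P)|\le\varepsilon$ for all $i$.*

*Proof.* Process the states $u_1,u_2,\dots$ of $\mathcal S$ in order, starting from $Q_0=P$. At stage $l$, let $z_l=\mu_{Q_{l-1}}(u_l)$. If $z_l\ge\eta$, put $u_l$ in $H$ and let $Q_l=Q_{l-1}$. Otherwise, reveal $\sigma(u_l)$, and obtain $Q_l$ from $Q_{l-1}$ by always executing this action in $u_l$. The last policy of the sequence is $\sigma[H]$.

Whether an action is revealed depends only on the actions revealed before. By the formula for $w_P$, the conditional distribution of $\sigma$ after stage $l$ is therefore $w_{Q_l}$. By Lemma 1, the conditional expectation of $\mu_\sigma$ is $\mu_{Q_l}$, so these vectors form a martingale. In particular, $\mathbb E[z_l]=\mu_P(u_l)$, and $\sum_l\mathbb E[z_l]\le 2T$. It follows that $\mathbb E|H|\le 2T/\eta$, and that $|H|>h$ with probability at most $1/4$.

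The policies $Q_{l-1}$ and $Q_l$ agree until $u_l$ is reached, which has probability at most $z_l$. Their values of $R_i$ thus differ by at most $4Tz_l$, and they differ only if $z_l<\eta$. The squared difference is at most $16T^2\eta z_l$. Since the increments of a martingale are orthogonal,

$$\mathbb E\bigl[(R_i(\sigma[H])-R_i(P))^2\bigr]\le 32T^3\eta=\frac{\varepsilon^2}{4q}.$$

By Chebyshev's inequality, the probability that some $R_i$ deviates by more than $\varepsilon$ is at most $1/4$. □

The set $H$ depends on exponentially many actions, so the argument of Theorem 1 does not apply to it. Its *existence*, however, can be expressed by a DNF formula.

**Theorem 3** *Let $\mathcal M$ be a bounded-action MDP with soft horizon $T$, let $P$ be a randomized succinct policy, and let $r_1,\dots,r_q$ take values in $[-1,1]$. For every $k\ge1$ there is a succinct policy $Q$, of size polynomial in $\|\mathcal M\|+\|P\|+T+q+k$, that randomizes in at most $q$ states and satisfies $|R_i(Q)-R_i(P)|\le1/k$ for all $i$.*

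*Proof.* Let $\varepsilon=1/(6k)$, let $h$ be as in Lemma 3, and let $L=T(n+\lceil\log(100T/\varepsilon)\rceil)$. With independent stacks, $\sigma^L_\omega=\sigma_\omega$ with probability at least $0.99$. Cutting the runs of any policy after $L$ steps changes each $R_i$ by at most $\varepsilon$.

A *scenario* is a string of $dL$ coins, which drives $P$ and the simulator during $L$ steps of an actual run. Draw a sample of $m$ scenarios, independently of the table. Let $\hat R_i(\omega,H)$ be the average, over the sample, of the $i$-th reward collected by $\sigma^L_\omega[H]$ in $L$ steps. Call the sample *accurate* for $\omega$ if

$$|\hat R_i(\omega,H)-R_i(\sigma^L_\omega[H])|\le2\varepsilon\quad\text{for all $i$ and all $H$ with $|H|\le h$.}$$

There are at most $2^{nh}$ such sets. By Hoeffding's inequality, some $m=O(L^2(nh+\log q)/\varepsilon^2)$ makes the sample accurate with probability at least $0.99$, for every fixed table.

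Say that the sample *accepts* $\omega$ if some $H$ with $|H|\le h$ has $|\hat R_i(\omega,H)-R_i(P)|\le3\varepsilon$ for all $i$. By Lemmas 2 and 3, a uniform table is accepted with probability at least $0.48$.

For a fixed sample and a fixed $H$, the condition is decided by reading at most $mL^2$ entries. For a fixed sample, acceptance is thus a DNF formula in the bits of the table, with at most $2^{nh+dmL^2}$ terms. By Proposition 3, there is a polynomially bounded $\kappa$ such that a $\kappa$-wise independent table is accepted with probability at least $0.38$. Some table of this kind is therefore accepted by an accurate sample. This yields a policy $\sigma=\sigma^L_\omega$ of polynomial size and a set $H$ with $|H|\le h$, such that all values of $\sigma[H]$ are within $5\varepsilon$ of those of $P$.

The classical argument now reduces $h$ to $q$. Take a variable $x(s,a)\ge0$ for each pair such that $s\in H$ or $a=\sigma(s)$, and impose

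$$\sum_ax(s,a)=[s=s_0]+\sum_{u,a}x(u,a)\,t(u,s,a)\qquad(s\in\mathcal S),$$

$$\sum_{s,a}x(s,a)\,r_i(s)=R_i(\sigma[H])\qquad(1\le i\le q).$$

A solution is the occupancy of a stationary policy $Q'$ that chooses actions in proportion to $x$, because $I-W_{Q'}$ is invertible. In the states where all variables vanish, let $Q'$ follow $\sigma$. The solutions form a bounded polytope containing $\mu_{\sigma[H]}$. Let $x$ be a vertex of it.

The columns of the positive variables are linearly independent. The equation of a state of zero occupancy involves no positive variable. Hence the number of positive variables exceeds the number of states of positive occupancy by at most $q$, and $Q'$ randomizes in at most $q$ states.

Obtain $Q$ by rounding the distributions in these states to binary fractions, within $\ell_1$ distance $\varepsilon/(8T^2)$. Advantages are at most $4T$ in absolute value, so (2) shows that each $R_i$ changes by at most $\varepsilon$. The policy $Q$ is computed by the circuit for $\sigma$ together with a table for the states of $H$. □

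## 7. When Coins Do Help

Corollary 1 allows a small loss, takes the horizon in unary, refers to one initial state, and requires a bounded-action MDP. Each of these four restrictions is now shown to be necessary under a standard assumption.

The corridor of the Introduction is used with doors that are hard to open. At each of $K$ doors, the action is a guess of one bit. The guess is checked in at most $\ell$ steps, during which actions are ignored. A right guess leads to the next door. A wrong guess leads to $\bot$ with probability $\delta$, and otherwise back to the very same state. The last door leads to a state of reward one, followed by $\bot$. All other rewards are zero, and assignments that encode no state lead to $\bot$.

A fair coin has reward $(1+\delta)^{-K}\ge1-K\delta$. A deterministic stationary policy has reward zero unless it is right at every door. Under any policy there are at most $K$ right guesses, and at most $1/\delta$ wrong ones on average. By Markov's inequality, the MDP has a soft horizon $O(\ell(K+1/\delta))$.

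**Theorem 4** *The following are equivalent, where $\mathcal M$ ranges over bounded-action MDPs, $P$ over randomized succinct policies, and $\sigma$ over deterministic ones.*

1. $\mathrm{PSPACE}\subseteq\mathrm{P/poly}$.
2. *Whenever $\mathcal M$ has soft horizon $1$, some $\sigma$ of size polynomial in $\|\mathcal M\|+\|P\|$ has $R(\sigma)\ge R(P)$.*
3. *Whenever $\mathcal M$ has soft horizon $T$, some $\sigma$ of size polynomial in $\|\mathcal M\|+\|P\|+\log T$ has $R(\sigma)\ge R(P)-1/2$.*

*Proof.* Assume the first statement. The value function of $P$ solves the system $(I-W_P)E=r$, whose entries are computable in polynomial space. Integer determinants and arithmetic are computable in polylogarithmic space (Borodin, Cook, & Pippenger, 1983). By Cramer's rule, deciding whether $g(s,a)\ge0$ from $\mathcal M$, $P$, $s$, and $a$ is therefore in PSPACE. A circuit of size polynomial in $\|\mathcal M\|+\|P\|$ can thus select an action of nonnegative advantage in every state. By (2), it loses nothing. This proves the other two statements.

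Conversely, take a language in PSPACE and a length $m$. Build a corridor with one door for each $x\in\{0,1\}^m$, where the right guess is the membership of $x$ in the language. The check simulates a machine for the language one step at a time, with a counter that forces it to end from any configuration. Let $\delta=2^{-m-2}$. This is a bounded-action MDP, both $\|\mathcal M\|$ and $\log T$ are polynomial in $m$, and a fair coin has reward at least $3/4$. The third statement gives a small deterministic policy of positive reward. This policy decides the language on all inputs of length $m$.

Now add a move to $\bot$ with probability $1/2$ at every step. The soft horizon becomes $1$, and the reward of the fair coin remains positive. The second statement then gives the same conclusion. □

The mixture of Theorem 1 is the same for all initial states, but its best member may vary with the state. This cannot be avoided.

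**Theorem 5** *Corollary 1 can be strengthened so that one policy $\sigma$ loses at most $2^{-b}$ from every initial state if and only if $\mathrm{PP}\subseteq\mathrm{P/poly}$.*

*Proof.* The expected reward of $P$ in $L$ steps is an average, over strings of coins, of a polynomial-time function. If $\mathrm{PP}\subseteq\mathrm{P/poly}$, such averages are computed exactly by circuits of polynomial size. By (1), a circuit of the required size then approximates $g$ within $\varepsilon=2^{-b}/(4T)$. The action with the best approximate advantage has $g\ge-2\varepsilon$. By (2), executing it loses at most $4T\varepsilon=2^{-b}$ from every state.

Conversely, consider an MDP with a state for each formula $\varphi$ of length $m$, regarded as a formula on $m$ variables. In this state, one action leads to $\bot$. The other draws an assignment one bit at a time, pays $2^m+1$ if it satisfies $\varphi$ and $-2^m+1$ otherwise, and then stops. If $\varphi$ has $N$ models, the second action is worth $2N-2^m+1$. This is an odd integer, and is positive exactly when $N\ge2^{m-1}$. The worse action thus loses at least $1/2$ with respect to a fair coin. For $b=2$, the policy $\sigma$ decides whether at least half of the assignments satisfy $\varphi$, which is PP-complete. □

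This theorem also explains why Corollary 1 is not obtained by policy improvement. A method that chooses an almost improving action in every state is good from every state, and so needs circuits for PP.

The last restriction concerns the transitions. In a general succinct MDP, their probabilities can be evaluated but not necessarily sampled. A *one-way permutation* is a family of permutations $f_m$ of $\{0,1\}^m$, computable in polynomial time, that every family of polynomial-size circuits inverts on only a negligible fraction of the inputs.

**Theorem 6** *If one-way permutations exist, there are succinct MDPs $\mathcal M_m$, with size and soft horizon polynomial in $m$, in which a fair coin has reward at least $1-1/m$, while every family of deterministic succinct policies of polynomial size has negligible reward.*

*Proof.* The first step draws $y\in\{0,1\}^m$ uniformly and enters a corridor with doors $(y,1),\dots,(y,m)$. The right guess at $(y,i)$ is the $i$-th bit of $x=f_m^{-1}(y)$. The guess $a$ leads to the state $(x,i,a)$. This transition has a small circuit $t$, which only has to test whether $f_m(x)=y$. The next step compares $a$ with $x_i$, replaces $x$ with $f_m(x)$, and proceeds as in any corridor.

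Let $\delta=2^{-\lceil2\log m\rceil}$. A fair coin has reward at least $1-m\delta\ge1-1/m$. The reward of a deterministic $\sigma$ is the probability that $\sigma(y,1)\cdots\sigma(y,m)$ is the preimage of $y$, which is negligible. □

## 8. Conclusions

In bounded-action MDPs with a short soft horizon, restricting succinct stationary policies to be deterministic costs only a polynomial increase in size and an exponentially small amount of reward. At polynomial depth it costs no reward at all. The bounded-action condition was introduced by Liberatore (2004) in order to read policies off value functions. Theorem 6 shows that it also matters for randomization: without it, one coin per step can do what no small deterministic circuit can.

Let us now relate these results to the literature. The lower bounds of Liberatore (2004) and of Allender, Arora, Kearns, Moore, and Russell (2002) compare small policies with optimal ones. Feng and Zhong (2024) compare the circuit complexity of models, optimal policies, and optimal value functions. The present paper compares two kinds of small policies, neither of which need be near the optimum.

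That a randomized stationary policy is a mixture of deterministic ones is classical (Altman, 1999). The closest work is that of Feinberg and Rothblum (2012), who give an efficient algorithm for finding such a mixture. Their algorithm works on the explicit MDP, and gives no polynomial bound on the circuits of the resulting policies. Theorem 1 provides this bound, and runs in time polylogarithmic in the number of states. For a single reward, the best bound we know how to derive from earlier techniques is the one by simulation recalled in the Introduction. Corollary 1 improves its dependence on the precision exponentially. The limit of $q$ randomized states, and the linear programming step in Theorem 3, come from the theory of constrained MDPs (Ross, 1989; Altman, 1999). What is added here is the bound on size.

The tools are also borrowed. Cycle popping and its relation to loop-erased walks are due to Wilson (1996). Bounded independence is a standard way of keeping the answers of a local algorithm consistent (Alon, Rubinfeld, Vardi, & Xie, 2012). Evaluating many policies on a common sample of scenarios follows Ng and Jordan (2000). The new step is the observation that the weights splitting a policy are those produced by Wilson's algorithm, so that the splitting can be computed one state at a time.

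Three questions remain open. The size in Theorem 3 is polynomial in $k$, and we do not know whether it can be made polynomial in $\log k$. Theorem 1 assumes that all policies terminate quickly; when only $P$ does, we have just the weaker Corollary 2, for nonnegative rewards. Finally, it is not known whether a similar splitting exists for the long-run average reward, with the mixing time in place of the horizon.
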